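# The Exact Price of Manipulation Resistance in Multi-Objective Gradient Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

When the objectives of a learning problem belong to different clients, a gradient aggregator acts on reports that it cannot verify. We determine how fast an aggregator can reach Pareto stationarity if no client can multiply its own one-round progress by more than a factor $\alpha$ through misreporting. For $m$ clients in dimension $d$, let $r=\min\{m,d\}$. For every $\alpha\in[1,r]$, the optimal iteration complexity among aggregators that treat clients symmetrically is $\Theta(\varepsilon^{-(2+p)})$, where $p\in[0,r-1]$ solves
$$\alpha=\sup_{0<t\le1}t^p\big(r-(r-1)t\big).$$
The usual $\varepsilon^{-2}$ rate therefore lets some client gain a factor $r$, while any constant bound on the gain makes the exponent linear in $r$. The lower bound holds for every predetermined step-size schedule and assumes neither continuity nor rotation invariance. Along the way we show that non-conflicting directions, known to be sufficient for convergence in the convex hull, become necessary. The upper bound is attained by a new aggregator, which takes the centroid of the dual cone and damps it by a power of the cone's volume.

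## 1 Introduction

Gradient-based multi-objective optimization (MOO) is a natural way to train one model for several parties. In federated learning, each client holds an objective and the server combines the clients' gradients into one update. The update is *non-conflicting* if it harms no client to first order. Clients still disagree about which non-conflicting update to take, and each can influence the choice by altering its report.

Hu, Ho and Yu (2026) showed that any non-conflicting direction in the convex hull of the gradients reaches an $\varepsilon$-Pareto-stationary point in $O(\varepsilon^{-2})$ iterations. They also showed experimentally that one fabricated gradient can severely slow MGDA, and proposed capped MGDA in response. Their theorem leaves much freedom in the choice of direction. This suggests a question: can that freedom be used to make misreporting unprofitable, and at what cost in convergence?

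In this work we answer the question at every level of manipulability. The decisive quantity is the *length* of the aggregated vector, which convergence analyses usually absorb into the step size. A client can narrow the cone of non-conflicting directions toward its favorite edge. To deter this, the server must take shorter steps in narrower cones. Cones also narrow when honest clients approach Pareto stationarity, so deterrence slows convergence. Our contributions are as follows.

- We find the exact trade-off between the gain from misreporting and the complexity exponent (Theorem 1).
- We prove that a symmetric aggregator with bounded gain can converge only if it is non-conflicting (Theorem 2), and quantify how quickly its steps must shrink (Theorem 3).
- We construct a family of aggregators that attains the whole trade-off (Theorem 4).
- We place existing methods on this scale. Every convex-hull aggregator allows unbounded gain, whereas Nash-MTL is optimal at the fast end when $m\le d$ (Section 4.3).

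## 2 Related Works

**Gradient aggregation.** MGDA (Désidéri, 2012), Nash-MTL (Navon et al., 2022), FairGrad (Ban and Ji, 2024) and UPGrad (Quinton and Rey, 2024) produce non-conflicting directions. Hu, Ho and Yu (2026) unify their analyses, and our upper bound uses the alignment inequality from their Theorem 2. These analyses take the gradients as given. Hu et al. (2022) normalize gradients to protect against clients that inflate their losses.

**Strategic clients.** Chakarov et al. (2024) discourage gradient manipulation through payments. El-Mhamdi et al. (2023) show that the geometric median allows an unbounded multiplicative gain in the worst case, and bound the gain for large random populations. We use no payments and no distributional assumptions.

**Incentive ratios.** The incentive ratio is due to Chen, Deng and Zhang (2011). Aziz, Lederer and Vollen (2026) prove that it equals 2 for the Nash rule in budget division. In resource allocation, Cole, Gkatzelis and Goel (2013) obtain truthfulness by discarding resources, and Bei et al. (2023) interpolate between that mechanism and the Nash rule. Our damping follows the same principle, which is also reminiscent of the smoothed demand game of Nash (1953). The exactly truthful member of our family averages unanimity votes, and the truthfulness of such averages is known (Barberà, Bogomolnaia and van der Stel, 1998). Our geometric lemma adapts the cone comparison of Grünbaum (1960) to the sphere. We know of no earlier published bound relating the incentive ratio to the complexity of reaching Pareto stationarity.

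## 3 Preliminaries

Throughout, $m,d\ge2$, $r=\min\{m,d\}$ and $n=r-1$.

### 3.1 Aggregators and Pareto Stationarity

For $J=[g_1,\dots,g_m]\in\mathbb R^{d\times m}$, define
$$\gamma(J)=\min_{\lambda\in\Delta}\|J\lambda\|,\qquad K(J)=\{v:\langle g_k,v\rangle>0\text{ for all }k\},$$
where $\Delta$ is the probability simplex. Thus $\gamma$ measures Pareto stationarity and $K(J)$ is the open dual cone. We write $\operatorname{cone}J=\{J\lambda:\lambda\ge0\}$.

An *aggregator* is a Borel map $A:\mathbb R^{d\times m}\to\mathbb R^d$. It is *anonymous* if it is invariant under permutations of the columns. It is *non-conflicting* if $J^\top A(J)\ge0$ for all $J$. Given a schedule $\eta=(\eta_t)$ of positive numbers, we run
$$w_0=0,\qquad w_{t+1}=w_t-\eta_tA(J_f(w_t)),\qquad J_f=[\nabla f_1,\dots,\nabla f_m].$$

Let $\mathcal F$ be the class of problems in which each $f_k:\mathbb R^d\to[0,\infty)$ has a 1-Lipschitz gradient and $f_k(0)\le1$. The iteration complexity is
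$$T(A,\eta,\varepsilon)=\sup_{f\in\mathcal F}\ \inf\{t:\gamma(J_f(w_t))\le\varepsilon\}.$$

### 3.2 Incentive Ratio

The first-order progress of client $k$ in one round, per unit of step size, is $\langle g_k,A(J)\rangle$. Let $J^{k\leftarrow h}$ denote $J$ with column $k$ replaced by $h$.

**Definition 1 (Incentive Ratio).** An aggregator has incentive ratio at most $\alpha\ge1$ if, for all $J$, $k$ and $h$,
$$\langle g_k,A(J^{k\leftarrow h})\rangle\le\psi\big(\langle g_k,A(J)\rangle\big),\qquad\text{where }\psi(x)=\max\{\alpha x,\,x/\alpha\}.\tag{I}$$

In words, a false report can at most multiply a gain by $\alpha$ or divide a loss by $\alpha$. The case $\alpha=1$ is exact truthfulness. The definition allows conflicting aggregators.

## 4 The Trade-off Between Manipulation and Convergence

For $p\in[0,n]$, let
$$\alpha_r(p)=\sup_{0<t\le1}t^p(r-nt)=\frac r{p+1}\left(\frac{pr}{(p+1)n}\right)^p,\tag{1}$$
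with $0^0=1$. For $p>0$ the supremum is attained at $t=\frac{pr}{(p+1)n}$. The function $\alpha_r$ is continuous and strictly decreasing, with $\alpha_r(0)=r$ and $\alpha_r(n)=1$.

**Theorem 1 (Exact Trade-off).** *Let $p\in[0,n]$.*

*(i) There is an anonymous, non-conflicting aggregator $A_p$ with incentive ratio at most $\alpha_r(p)$ such that, with the constant step size $\eta_t=\varepsilon/(m\sqrt r)$,*
$$T(A_p,\eta,\varepsilon)\le6m^2r^{3/2}(2m)^{p/2}\,\varepsilon^{-(2+p)}.$$

*(ii) Let $A$ be anonymous or non-conflicting, with incentive ratio at most $\alpha_r(p)$. Then for all sufficiently small $\varepsilon$ and every schedule $\eta$,*
$$T(A,\eta,\varepsilon)\ge c_m\,\varepsilon^{-(2+p)},$$
*where $c_m>0$ depends only on $m$. If $A$ is non-conflicting, the threshold on $\varepsilon$ also depends only on $m$.*

Part (ii) needs some fairness assumption. Normalized gradient descent on $f_1$ alone is truthful and has complexity $O(\varepsilon^{-2})$.

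By (1), $\frac r{e(p+1)}\le\alpha_r(p)\le\frac r{p+1}$. The optimal exponent at incentive ratio $\alpha$ therefore lies between $1+\frac r{e\alpha}$ and $1+\frac r\alpha$. For ten clients and $d\ge10$, the trade-off is:

| Complexity | $\varepsilon^{-2}$ | $\varepsilon^{-3}$ | $\varepsilon^{-4}$ | $\varepsilon^{-6}$ | $\varepsilon^{-11}$ |
|---|---|---|---|---|---|
| Smallest incentive ratio | 10 | 2.78 | 1.83 | 1.25 | 1 |

The next two subsections give the ingredients. All proofs are in Appendix A.

### 4.1 What limits the rate

We first show that tolerating conflicts does not help.

**Theorem 2 (Necessity of Non-Conflicting Directions).** *Let $A$ be anonymous with finite incentive ratio, and suppose $\langle g_k,A(J)\rangle<0$ for some $J$ and $k$. Then there are $f\in\mathcal F$ and $\varepsilon_0>0$ such that $\gamma(J_f(w_t))\ge\varepsilon_0$ for all $t$ and every schedule. If $\sum_t\eta_t=\infty$, every objective tends to $+\infty$ along the iterates.*

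It remains to treat non-conflicting aggregators. Fix a unit vector $u$, an $n$-dimensional subspace $E\perp u$, and unit vectors $b_1,\dots,b_r\in E$ with $\langle b_j,b_k\rangle=-1/n$ for $j\ne k$. These vectors sum to zero. Set $b_k=0$ for $k>r$. For $s>0$ and $y\in E$, consider the gradients
$$g_k=b_k+(s-\langle b_k,y\rangle)\,u.\tag{2}$$
Within $E\oplus\mathbb Ru$, their dual cone is the cone over a regular simplex with center $u+y$ and inradius $s$.

**Theorem 3 (Short Steps in Narrow Cones).** *Let $A$ be non-conflicting with incentive ratio at most $\alpha_r(p)$. Then $B=\sup_J\|A(J)\|$ is finite. For every $s>0$ there is $y\in E$ with $\|y\|\le1$ such that the matrix $J$ given by (2) satisfies*
$$0\le\langle u,A(J)\rangle\le8B\,(n^2s)^p.$$

Formula (1) can be read off this simplex. At its center, each of the $r$ clients receives a share $1/r$ of the total progress. A client can shrink the simplex by a factor $t$ toward its favorite vertex, which raises its share to $(r-nt)/r$. If the step shrinks by $t^p$ in response, the client gains the factor $t^p(r-nt)$.

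For the matrix in Theorem 3, $\gamma(J)\ge s/\sqrt2$, yet every client's progress is $O(Bs^{1+p})$. A schedule might compensate with large step sizes. The proof of Theorem 1(ii) rules this out by widening the cone whenever the schedule is aggressive, so that the iterates overshoot.

### 4.2 Constructing an optimal direction in the conic hull

Let $\mu$ be the standard Gaussian measure on $\mathbb R^d$ and let $K=K(J)$. We define the *damped centroid* aggregator by
$$A_p(J)=\mu(K)^{p/n}\,c(K),\qquad c(K)=\frac1{\mu(K)}\int_Kv\,d\mu(v),\tag{3}$$
and $A_p(J)=0$ if $K$ is empty. It is anonymous and ignores the lengths of the reports.

**Theorem 4 (Damped Centroid).** *The aggregator $A_p$ has the following properties.*

*(a) It is non-conflicting, and $A_p(J)\in\operatorname{cone}J$.*

*(b) If $\gamma(J)>0$, then $\theta^p/(3r)\le\|A_p(J)\|\le\sqrt r$, where $\theta=\gamma(J)/\max_k\|g_k\|$.*

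*(c) Its incentive ratio is at most $\alpha_r(p)$.*

Part (c) says that shrinking a narrow simplex toward a vertex is the most profitable manipulation over all configurations and all reports. This is why the two bounds in Theorem 1 meet. The proof uses the Brunn–Minkowski inequality on the sphere.

### 4.3 Examples

**Convex-hull aggregators.** If $A(J)$ always lies in the convex hull of the columns, then $A([g,\dots,g])=g$, so $A$ is unbounded. By Lemma 1 in Appendix A, its incentive ratio is infinite. This covers linear scalarization, MGDA and capped MGDA. The same argument applies to UPGrad.

**Averaging normalized gradients.** The rule $\frac1m\sum_kg_k/\|g_k\|$, with $0/0=0$, has incentive ratio 1. For $m\ge3$ it conflicts at $[g,\dots,g,-g]$, so by Theorem 2 it can diverge.

**Power means.** Hu, Ho and Yu (2026) obtain the same convergence rate for all power-mean directions, but incentives separate them. To remove manipulation by scaling, normalize both inputs and output. For $\beta<1$, let $P_\beta(J)$ maximize $\sum_k\phi_\beta(\langle g_k/\|g_k\|,z\rangle)$ over unit vectors $z\in K(J)$, where $\phi_\beta(x)=x^\beta/\beta$ and $\phi_0=\log$. Set $P_\beta(J)=0$ if $K(J)$ is empty. The rule $P_0$ is Nash-MTL with unit-length steps.

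**Proposition 1.** *The rule $P_0$ has incentive ratio at most $m$, with equality when $m\le d$. If $m,d\ge3$ and $\beta\ne0$, then $P_\beta$ has infinite incentive ratio.*

When $m\le d$, Nash-MTL thus has the smallest incentive ratio of any anonymous aggregator with complexity $O(\varepsilon^{-2})$.

## 5 Conclusion

We determined the optimal complexity of gradient aggregation for every incentive ratio between 1 and $\min\{m,d\}$. Bounded manipulability forces a convergent anonymous aggregator to be non-conflicting. A ratio below $\min\{m,d\}$ further forces its steps to shrink polynomially as the dual cone narrows. The damped centroid shrinks them at exactly the necessary rate.

The incentive ratio studied here concerns one client and its first-order progress in one round. It does not cover coalitions, clients that plan over a whole run, or step sizes that depend on earlier reports. The bounds match in $\varepsilon$ for fixed $m$, but our constant $c_m$ decays rapidly with $m$. Finally, we analyze (3) with exact volumes and centroids, and leave sampled implementations open.

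## Appendix A: Proofs

We use two published results.

**Spherical Brunn–Minkowski inequality** (Cordero-Erausquin et al., 2001; Sturm, 2006). Let $\sigma$ be the uniform probability measure on $S^n$, and let $C_0,C_1$ be nonempty open subsets of an open hemisphere. Suppose a Borel set $C_\lambda$ contains the point at fraction $\lambda$ of the shortest arc from any point of $C_0$ to any point of $C_1$. Then
$$\sigma(C_\lambda)^{1/n}\ge(1-\lambda)\sigma(C_0)^{1/n}+\lambda\sigma(C_1)^{1/n}.$$

**Whitney extension** (Stein, 1970, Ch. VI, Theorem 4). Suppose finitely many triples $(w_i,v_i,g_i)\in\mathbb R^r\times\mathbb R\times\mathbb R^r$ satisfy $|v_i|,\|g_i\|\le M$ and
$$\|g_i-g_j\|\le M\|w_i-w_j\|,\qquad|v_j-v_i-\langle g_i,w_j-w_i\rangle|\le M\|w_i-w_j\|^2.$$
Then some $h:\mathbb R^r\to\mathbb R$ has $h(w_i)=v_i$, $\nabla h(w_i)=g_i$, $|h|\le C_rM$, and a $C_rM$-Lipschitz gradient. The constant $C_r$ depends only on $r$.

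### A.1 A comparison lemma and Theorem 2

**Lemma 1.** *Let $A$ have incentive ratio at most $\alpha$.*

*(a) $B=\sup_J\|A(J)\|$ is finite.*

*(b) Let $u$ be a unit vector with $\langle u,A(J)\rangle\ge c>0$, and let $\delta B\le c/(2(2\alpha)^m)$. Obtain $J'$ by replacing any columns of $J$ by positive multiples of vectors within distance $\delta$ of $u$. Then $\langle u,A(J')\rangle\ge c/(2\alpha)^m$.*

*Proof.* (a) Replace the columns of $J$ by a unit vector $u$, one at a time. Each time, apply (I) to a client whose true gradient is $u$ and whose false report is the old column. Since $\psi$ is increasing,
$$\langle u,A(J)\rangle\le\alpha^m\,\|A([u,\dots,u])\|.$$
Now let $u$ range over the $2d$ signed coordinate vectors.

(b) Consider one replacement, from $J_1$ to $J_2$, whose new column is a positive multiple of $g$ with $\|g-u\|\le\delta$. Suppose $\langle u,A(J_1)\rangle\ge c'$ and $\delta B\le c'/(4\alpha)$. Then $\langle g,A(J_1)\rangle\ge c'-\delta B>0$, so (I) gives $\langle g,A(J_2)\rangle\ge(c'-\delta B)/\alpha$. Hence
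$$\langle u,A(J_2)\rangle\ge c'/\alpha-2\delta B\ge c'/(2\alpha).$$
Apply this with $c'=c/(2\alpha)^{j-1}$ at the $j$-th replacement. ∎

*Proof of Theorem 2.* Let $u=-g_k/\|g_k\|$ and $c_0=\langle u,A(J)\rangle>0$. By (I), $\langle u,A(J^{k\leftarrow h})\rangle\ge c_0/\alpha$ for every $h$. Put $c=c_0/(\alpha(2\alpha)^m)$ and $\delta=c/(2B)$, and fix a unit vector $u'\perp u$. Lemma 1(b) and anonymity give
$$\langle u,A(J')\rangle\ge c\quad\text{whenever at least $m-1$ columns of $J'$ are positive multiples of }u+\delta u'.\tag{4}$$

Let $b\ge0$ be smooth and 1-periodic, vanish outside $(0,1/m)+\mathbb Z$, and satisfy $\int_0^1b=2$. With $x=-\langle u,w\rangle$ and $y=-\langle u',w\rangle$, set
$$q_k(w)=3-x-\delta y+\int_0^xb(\tau-k/m)\,d\tau.$$
Then $\nabla q_k=u+\delta u'-b(x-k/m)u$. At each $w$, the last term is nonzero for at most one $k$.

Let $\chi(a)=a$ for $a\ge1$ and $\chi(a)=(a+1)_+^2/4$ for $a\le1$. The functions $\chi'$ and $\nabla q_k$ are bounded and Lipschitz. So for small $\lambda>0$, the objectives $f_k=\lambda\chi(q_k)$ form a problem in $\mathcal F$.

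We claim that $\delta|y_t|\le x_t/2$ for all $t$. This holds at $t=0$. If it holds at $t$, then
$$q_k(w_t)\ge3-\tfrac32x_t+2(x_t-1)=1+x_t/2\ge1.$$
Thus $\nabla f_k(w_t)=\lambda\nabla q_k(w_t)$, and (4) gives $x_{t+1}-x_t\ge c\eta_t$. Also $\delta|y_{t+1}-y_t|\le\delta B\eta_t=c\eta_t/2$. This proves the claim.

Along the iterates, every gradient has inner product $\lambda\delta$ with $u'$, so $\gamma\ge\lambda\delta$. Moreover $f_k(w_t)\ge\lambda(1+\frac c2\sum_{i<t}\eta_i)$. ∎

### A.2 Proof of Theorem 3

Lemma 1 gives $B<\infty$. Since $\sum_{k\le r}g_k=rsu$ and $A$ is non-conflicting, $\langle u,A(J)\rangle\ge0$. The upper bound is trivial if $p=0$ or $n^2s\ge1$, so assume neither holds.

Freeze the columns $k>r$ at $su$. For $a>0$, let $J(a,y)$ have its first $r$ columns $g_k(a,y)$ given by (2) with $a$ in place of $s$. Write
$$x(a,y)=\langle u,A(J(a,y))\rangle,\qquad U_k(a,y)=\langle g_k(a,y),A(J(a,y))\rangle.$$
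These quantities are nonnegative, and $\sum_{k\le r}U_k(a,y)=ra\,x(a,y)$.

Fix $t\in(0,1)$ and put $\tau=(1-t)a$. Suppose client $k\le r$ reports $g_k(a,y)-r\tau u$. Since $n\langle b_j,b_k\rangle=r\mathbf 1_{j=k}-1$ for $j\le r$, the reported matrix is exactly $J(ta,y+n\tau b_k)$. So (I) gives
$$U_k(ta,y+n\tau b_k)+r\tau\,x(ta,y+n\tau b_k)\le\alpha\,U_k(a,y),\qquad\alpha=\alpha_r(p).\tag{5}$$

Let $D(a)=\{y\in E:\|y\|\le1+na\}$ and $X(a)=\int_{D(a)}x(a,y)\,dy$. Note that $D(a)+n\tau b_k\supseteq D(ta)$. Integrating (5) over $D(a)$ and summing over $k\le r$ yields $(rta+r^2\tau)X(ta)\le\alpha ra\,X(a)$. Equivalently,
$$X(ta)\le\frac{\alpha}{r-nt}\,X(a).\tag{6}$$
Let $V_0$ be the volume of the unit ball of $E$. For $a\le1/n^2$ we have $X(a)\le B(1+1/n)^nV_0\le eBV_0$.

If $p<n$, take $t=\frac{pr}{(p+1)n}<1$. The factor in (6) then equals $t^p$, and $t^{-p}\le(1+1/p)^p\le e$. Write $s=t^ja$ with $j\ge0$ an integer and $a\in(t/n^2,1/n^2]$. Iterating (6) gives
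$$X(s)\le(s/a)^pX(a)\le e^2(n^2s)^pBV_0.$$

If $p=n$, then $\alpha=1$. Apply (6) $N$ times with $t=(n^2s)^{1/N}$, starting from $a=1/n^2$. As $N\to\infty$, $(1+n(1-t))^{-N}\to(n^2s)^n$, and the same bound follows.

Since $D(s)$ contains the unit ball and $e^2<8$, some $y$ in that ball has the required property. ∎

### A.3 Proofs of Theorem 4 and Theorem 1(i)

**Lemma 2.** *Let $C\ne\emptyset$ be the intersection of $S^n$ with an open convex cone, and suppose $X(v)=\langle g,v\rangle$ is positive on $C$. If $t\in(0,1]$ and a Borel set $C'\subseteq C$ has $\sigma(C')\le t^n\sigma(C)$, then*
$$\int_{C'}X\,d\sigma\le t^n(r-nt)\int_CX\,d\sigma.$$

*Proof.* Let $v$ be uniform on $C$. Put $\bar X=\mathbb EX$, $M=\sup_CX$ and $H(a)=\Pr(X>a)^{1/n}$. The function $H$ is continuous, with $H(0)=1$ and $H(M)=0$.

The shortest arc between two points of $C$ stays in $C$. Along it, at unit speed, $X''=-X<0$, so $X$ is concave. Applying the Brunn–Minkowski inequality to the sets $C\cap\{X>a\}$ shows that $H$ is concave on $[0,M]$.

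Compare $H$ with $H_0(a)=(1-a/(r\bar X))_+$. Both $H^n$ and $H_0^n$ have integral $\bar X$ over $[0,\infty)$. Concavity gives $H(a)\ge1-a/M$, and hence $M\le r\bar X$.

So $H-H_0$ is concave on $[0,M]$, vanishes at $0$, and is nonpositive beyond $M$. It is therefore nonnegative up to some point and nonpositive afterwards. As the two integrals agree, for every $a\ge0$,
$$\mathbb E(X-a)_+=\int_a^\infty H^n\le\int_a^\infty H_0^n.$$
For $a=r\bar X(1-t)$ the right side equals $\bar Xt^r$. Thus
$$\mathbb E[X\mathbf 1_{C'}]\le at^n+\mathbb E(X-a)_+\le\bar Xt^n\big(r(1-t)+t\big)=\bar Xt^n(r-nt).\qquad∎$$

*Proof of Theorem 4.* Suppose the columns of $J$ lie in an $r$-dimensional subspace $V$, with unit sphere $S^n$. Then $K=(K\cap V)\oplus V^\perp$, and polar coordinates give
$$\mu(K)=\sigma(K\cap S^n),\qquad\int_Kv\,d\mu=\ell_r\int_{K\cap S^n}v\,d\sigma.\tag{7}$$
Here $\ell_r\le\sqrt r$ is the mean length of a standard Gaussian vector in $V$.

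(a) Assume $K\ne\emptyset$. By convexity $c(K)\in K$, so $A_p$ is non-conflicting. If $J^\top z\ge0$, then $K+\tau z\subseteq K$ for all $\tau\ge0$. Hence
$$0\ge\frac d{d\tau}\mu(K+\tau z)\Big|_{\tau=0}=-\Big\langle z,\int_Kv\,d\mu\Big\rangle.$$
By Farkas' lemma, $c(K)\in\operatorname{cone}J$.

(b) The upper bound follows from (7). For the lower bound, let $z=c(K)/\|c(K)\|$. Since $z\in\operatorname{cone}J$, we have $\langle z,v\rangle\ge0$ on $K$. Since $z\in K$, the slices $\{v'\perp z:v'+az\in K\}$ grow with $a$.

Conditionally on $K$, the density of $\langle z,v\rangle$ is therefore a half-normal density times a nondecreasing function. Its mean, which is $\|c(K)\|$, is thus at least $\sqrt{2/\pi}$.

Let $z_0$ be the direction of the minimum-norm point in the convex hull of the columns. Then $\langle g_k,z_0\rangle\ge\theta\|g_k\|$ for all $k$. So $K\cap S^n$ contains the open cap of angular radius $\arcsin\theta$ around $z_0$.

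Let $V_j$ be the volume of the unit $j$-ball. The cap projects onto an $n$-ball of radius $\theta$, while $S^n$ has area $rV_r\le2rV_n$. Hence $\mu(K)\ge\theta^n/(2r)$, and
$$\|A_p(J)\|\ge\sqrt{2/\pi}\;\theta^p/(2r)\ge\theta^p/(3r).$$

(c) Fix $J$, a client $k$ and a report $h$. We first reduce to the case where $h$ and all true gradients lie in one $r$-dimensional subspace. This is automatic if $d\le m$.

If $d>m$, let $W$ be an $(m-1)$-dimensional subspace containing the other clients' gradients. Choose unit vectors $z,z'\perp W$ with $g_k\in W+\mathbb R_+z$ and $h\in W+\mathbb Rz'$. By (a), $A_p(J^{k\leftarrow h})=w+az'$ with $w\in W$, and we choose the sign of $z'$ so that $a\ge0$.

Let $R$ be an orthogonal map that fixes $W$ pointwise and sends $z'$ to $z$. By rotation invariance of $\mu$, the report $Rh$ produces $w+az$. This is at least as good for client $k$, because $\langle g_k,z\rangle\ge\langle g_k,z'\rangle$. So we may assume $h\in V=W+\mathbb Rz$.

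Let $K'=K(J^{k\leftarrow h})$. On $K'\setminus K$ we have $\langle g_k,v\rangle\le0$. If $K$ or $K'$ is empty, the false report therefore yields nonpositive progress, and (I) holds. Otherwise write $\mu(K')=t^n\mu(K)$. Then
$$\frac{\langle g_k,A_p(J^{k\leftarrow h})\rangle}{\langle g_k,A_p(J)\rangle}\le t^{p-n}\,\frac{\int_{K'\cap K}\langle g_k,v\rangle\,d\mu}{\int_K\langle g_k,v\rangle\,d\mu}.$$
If $t\ge1$, this is at most 1. If $t<1$, then (7) and Lemma 2 bound it by $t^p(r-nt)\le\alpha_r(p)$. ∎

*Proof of Theorem 1(i).* Let $F=\sum_kf_k$, which has an $m$-Lipschitz gradient. Suppose $\gamma(J)>\varepsilon$ at $J=J_f(w_t)$. By Theorem 4, $A_p(J)$ is a positive multiple of a non-conflicting vector $z=J\lambda$ with $\lambda\in\Delta$. As in Theorem 2 of Hu, Ho and Yu (2026),
$$\langle\nabla F(w_t),z\rangle\ge\sum_k\lambda_k\langle g_k,z\rangle=\|z\|^2\ge\varepsilon\|z\|.$$
Since $m\eta_t\|A_p(J)\|\le\varepsilon$, the descent lemma gives
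$$F(w_{t+1})\le F(w_t)-\tfrac12\eta_t\varepsilon\|A_p(J)\|.\tag{8}$$

Until accuracy $\varepsilon$ is reached, we therefore have $F\le m$. Smoothness and nonnegativity give $\|\nabla f_k\|^2\le2f_k\le2m$, so $\theta\ge\varepsilon/\sqrt{2m}$. By Theorem 4(b), each step lowers $F$ by at least $\varepsilon^{2+p}/(6mr^{3/2}(2m)^{p/2})$. The bound follows from $0\le F\le m$. ∎

### A.4 Proof of Theorem 1(ii)

By Theorem 2, we may assume that $A$ is non-conflicting. The case $A\equiv0$ is trivial, so rescale $A$ and the schedule to have $B=1$. The incentive ratio is at most $m$. Put
$$\delta=\frac1{4(2m)^m},\qquad\kappa=\frac{\delta}{6rC_r},\qquad\Lambda=\frac\kappa{26r\varepsilon},$$
where $C_r$ is the Whitney constant. Throughout, $\varepsilon$ is small in terms of $m$ alone. In particular, $4r\varepsilon\le\kappa$ and $\Lambda\ge1/\delta$.

**Step 1: A family of Jacobians.** Choose a matrix at which $\|A\|\ge1/2$, and let $u$ be the direction of $A$ there. Apply Theorem 3 to the aggregator $J\mapsto A(\kappa J)$, with this $u$ and $s=2\varepsilon/\kappa$. This gives a point $y$.

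Put $c_k=b_k-\langle b_k,y\rangle u$, so that $\|c_k\|\le\sqrt2$. For $\rho\in[\delta\varepsilon,\kappa]$, let $J_\rho$ have columns
$$g_k(\rho)=\rho c_k+2\varepsilon u,\qquad\text{and let }\omega(\rho)=\langle u,A(J_\rho)\rangle.$$
Since $\langle g_k(\rho),u+y\rangle=2\varepsilon$, we have $\gamma(J_\rho)\ge\sqrt2\,\varepsilon>\varepsilon$.

The first $r$ columns sum to $2r\varepsilon u$, and the others equal $2\varepsilon u$. Because $A$ is non-conflicting, $\omega(\rho)\in[0,1]$ and
$$0\le\langle g_k(\rho),A(J_\rho)\rangle\le2r\varepsilon\,\omega(\rho),\qquad|\langle c_k,A(J_\rho)\rangle|\le\frac{2r}\delta\,\omega(\rho).\tag{9}$$
The second bound follows from the first and $\rho\ge\delta\varepsilon$.

Call $\rho=\delta\varepsilon$ the *bottom* and $\rho=\kappa$ the *top*. Lemma 1(b) with $c=1/2$, and Theorem 3, give respectively
$$\omega(\delta\varepsilon)\ge2\delta,\qquad\omega(\kappa)\le\omega_*:=\min\{1,\,8(2n^2\varepsilon/\kappa)^p\}.\tag{10}$$
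Set $N=\lfloor\delta^2\Lambda^2/\omega_*\rfloor$, which is at least $c_m\varepsilon^{-(2+p)}$. It suffices to find $f\in\mathcal F$ whose Jacobians at $w_0,\dots,w_N$ all belong to this family.

**Step 2: Reduction to a path.** For a sequence $\rho_0,\dots,\rho_N$ in $[\delta\varepsilon,\kappa]$, put $\xi_t=\eta_t\omega(\rho_t)$ and
$$D_0=0,\qquad D_{t+1}=\max\{0,\ D_t+2r\varepsilon\xi_t-\kappa\xi_t^2\}.$$
The number $D_t$ will bound how far any objective has fallen. Call the sequence *admissible* if $|\rho_{t+1}-\rho_t|\le\kappa\xi_t$ and $D_t\le\kappa$ throughout. We show that every admissible sequence is realized by some $f\in\mathcal F$.

Define $q_t=\eta_tA(J_{\rho_t})$, $w_0=0$ and $w_{t+1}=w_t-q_t$. For each $k$, define values
$$v_0=0,\qquad v_{t+1}=\min\{0,\ v_t-\langle g_k(\rho_t),q_t\rangle+\kappa\xi_t^2\}.$$
By (9) and induction, $-D_t\le v_t\le0$. Moreover,
$$0\le v_{t+1}-v_t+\langle g_k(\rho_t),q_t\rangle\le\kappa\xi_t^2.\tag{11}$$

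For two indices $i,j$, let $\ell=|\langle u,w_i-w_j\rangle|$. This is the sum of $\xi_t$ over the steps between them. Between these indices, $\rho$ varies by at most $\kappa\ell$, so $\|g_k(\rho_i)-g_k(\rho_j)\|\le\sqrt2\kappa\ell$. Summing (11) over those steps and using (9),
$$|v_j-v_i-\langle g_k(\rho_i),w_j-w_i\rangle|\le\sum_t|\rho_t-\rho_i|\,|\langle c_k,q_t\rangle|+\kappa\sum_t\xi_t^2\le\frac{3r\kappa}\delta\,\ell^2.$$
Also $|v_t|\le\kappa$ and $\|g_k(\rho_t)\|\le2\kappa$.

Let $\Pi$ be the orthogonal projection onto the $r$-dimensional space $E\oplus\mathbb Ru$. This space contains all the gradients, and $\ell\le\|\Pi w_i-\Pi w_j\|$. So the triples $(\Pi w_t,v_t,g_k(\rho_t))$ satisfy Whitney's conditions with $M=3r\kappa/\delta$, for which $C_rM=1/2$.

Let $h_k$ be the extension. The functions $f_k=\frac12+h_k\circ\Pi$ form a problem in $\mathcal F$. By induction, its iterates are $w_0,\dots,w_N$, with Jacobians $J_{\rho_t}$.

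It remains to construct an admissible sequence. If $\inf\omega=0$, a constant sequence with sufficiently small $\omega$ is admissible. So assume $\inf\omega>0$.

**Step 3: Partitioning the schedule.** For a set of steps, call $\sum\eta_t$ its *duration* and $\sum\min\{\xi_t,1\}$ its *cost*. Since $4r\varepsilon\le\kappa$,
$$2r\varepsilon\xi-\kappa\xi^2\le2r\varepsilon\min\{\xi,1\}-\tfrac\kappa2\xi^2\qquad\text{for all }\xi\ge0.\tag{12}$$
In particular, over consecutive steps $D$ grows by at most $2r\varepsilon$ times their cost.

Split the steps $0,\dots,N-1$ into consecutive blocks, closing each block as soon as its duration reaches $\Lambda$. The last block may be incomplete. Every block has cost at most $\Lambda+1\le2\Lambda$. Call a complete block *hot* if $\sum\eta_t^2\ge\delta^{-2}$, and *cold* otherwise.

A cold block has duration at most $\Lambda+1/\delta\le2\Lambda$. By Cauchy–Schwarz, it contains at least $\delta^2\Lambda^2$ steps, so there are at most $1/\omega_*$ cold blocks. Call a maximal stretch of steps outside the hot blocks a *gap*. Each gap has duration at most $R_0=4\Lambda/\omega_*$.

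We will start at the bottom and stay there during every hot block.

**Step 4: Crossing a gap.** We claim that each gap can be crossed, starting and ending at the bottom, at cost at most $9\Lambda$.

Restrict $\rho$ to a uniform grid that contains both endpoints and has mesh at most $\kappa\,(\min_{t<N}\eta_t)\inf\omega$. In step $t$, we can either reach a given grid point or move toward it by at least one cell and at least $\kappa\xi_t/2$. A monotone journey made in this way costs at most 3, since the steps before the last have $\sum\xi_t\le2$.

We cross the gap in phases. A phase starts at the bottom at some time $t_0$, with duration $R$ remaining in the gap. If $R\le1$, we stay at the bottom to the end, at cost at most 1.

Otherwise, let $a$ be the lowest grid point with $\omega(a)\le4/R$, or the top if there is none. Let $t'$ be the last time at which the remaining duration is at least $R/2$. The phase proceeds as follows.

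- In the steps $t_0\le t\le t'-2$, move to $a$ and wait there.
- In later steps, move to the bottom and wait there.
- End the phase at the first time after $t'$ at which $\rho$ is at the bottom.

At time $t'$, the position is either the bottom or strictly below $a$. All grid points below $a$ have $\omega>4/R$. The remaining steps of the gap therefore allow a descent of at least $\frac\kappa2\cdot\frac4R\cdot\frac R2=\kappa$. So the phase ends within the gap, with less than $R/2$ remaining.

The two journeys cost at most 6. Waiting at $a$ costs at most $R\,\omega(a)\le4+R\omega_*$. The final wait at the bottom involves at most the two steps $t'-1$ and $t'$. A phase thus costs at most $12+R\omega_*$. Since $R$ halves from phase to phase, the gap costs at most
$$1+12(1+\log_2R_0)+2R_0\omega_*=8\Lambda+O_m(\log(1/\varepsilon))\le9\Lambda.$$

**Step 5: Admissibility.** We show by induction that $D\le4r\varepsilon\Lambda$ at the end of every hot block. This bound also holds at time 0. From such a time, the next gap and the next hot block together cost at most $11\Lambda$. So $D\le26r\varepsilon\Lambda=\kappa$ throughout both.

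In the hot block, (10) gives $\sum\xi_t^2\ge4\delta^2\sum\eta_t^2\ge4$. If $D$ never vanished during the block, (12) would bound its final value by $\kappa+4r\varepsilon\Lambda-2\kappa<0$, which is impossible. So $D$ vanishes at some time in the block, and afterwards grows by at most $4r\varepsilon\Lambda$.

This completes the induction. The sequence is admissible, and hence $T(A,\eta,\varepsilon)>N$. ∎

### A.5 Proof of Proposition 1

Write $\hat g_k=g_k/\|g_k\|$ and suppose $K(J)\ne\emptyset$. The function $\phi_\beta$ is increasing and concave, with infinite slope at 0. So the objective has a unique maximizer over the part of the unit ball in the closed dual cone, and this maximizer is a unit vector in $K(J)$. A unit vector $z\in K(J)$ is the maximizer exactly when
$$\sum_k\langle\hat g_k,z\rangle^{\beta-1}\hat g_k\ \text{ is parallel to }z.\tag{13}$$

**The case $\beta=0$.** Taking the inner product with $z$ shows that the sum in (13) equals $mz$. A false report by client $k$ produces some $z'$ with $\|z'\|\le1$ and $\langle g_j,z'\rangle\ge0$ for all $j\ne k$. Hence
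$$\frac{\langle g_k,z'\rangle}{\langle g_k,z\rangle}\le\sum_j\frac{\langle g_j,z'\rangle}{\langle g_j,z\rangle}=m\langle z,z'\rangle\le m.$$
If $K(J)$ is empty, any nonzero outcome $z'$ strictly benefits all other clients, so $\langle g_k,z'\rangle\le0$. The incentive ratio is therefore at most $m$.

By (13), $P_0(J)$ is a non-conflicting unit vector in $\operatorname{cone}J$ whenever $\gamma(J)>0$. So (8) holds for $P_0$, and its complexity is $O(\varepsilon^{-2})$. By Theorem 1(ii), its incentive ratio cannot be below $r$, which equals $m$ when $m\le d$.

**The case $\beta\ne0$.** Any one client can force any unit vector $z'\in K(J)$ as the outcome. By (13), its term need only cancel the component of the other terms orthogonal to $z'$. A report at angle $\vartheta$ to $z'$ contributes an orthogonal component of length $\sin\vartheta\cos^{\beta-1}\vartheta$. This length takes every value in $[0,\infty)$ as $\vartheta$ ranges over $[0,\pi/2)$.

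Take $g_{1,2}=(s,\pm\sqrt{1-s^2},0)$ and $g_k=(0,0,1)$ for $k\ge3$. By (13), the truthful outcome is $z=(z_1,0,z_3)$ with
$$(z_1/z_3)^{2-\beta}=\frac{2s^\beta}{m-2}.$$
Let $s\to0$, and let a client force $z'=(1,0,1)/\sqrt2$. If $\beta>0$, then $z_1\to0$ and client 1 gains the factor $1/(\sqrt2z_1)$. If $\beta<0$, then $z_3\to0$ and client 3 gains the factor $1/(\sqrt2z_3)$. Both factors are unbounded. ∎
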